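\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\again}[2]{\medskip\noindent{\bf Theorem \ref{#1}\ }{\it #2}\medskip}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\best}{top}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{\bf Lower Bounds for Convex Optimization\\ over Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a graph with $n$ vertices and $m$ edges which maximizes a sum of
convex functions of the degrees. It is known to be solvable in polynomial time if the functions are
identical, and also if $m$ is not prescribed. We show that, under the Exponential Time Hypothesis,
the general problem cannot be solved in time $n^{o(\log n)}$, even when each function has at most
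two linear pieces. Under this hypothesis, this answers a question of Deza, Levin, Meesum and Onn,
and the bound is tight for instances having an optimal graph with at most $\log n$ distinct degrees.
We also show, unconditionally, that a linear program for the problem whose constraints depend only
on $n,m$ and whose objective is affine in the function values may need $n^{\Omega(\log n)}$
inequalities. In contrast, for identical convex functions some optimal graph has only
$O(\log\log n)$ distinct degrees, and we construct examples showing that this is best possible.
Finally, over $3$-hypergraphs the problem with nonidentical convex functions is strongly NP-hard.
\end{abstract}

\section{Introduction}

For a simple graph $G$ on $[n]:=\{1,\dots,n\}$ let $d_i(G)$ be the degree of vertex $i$.
Deza, Levin, Meesum and Onn \cite{DLMO} introduced the following problem, along with its
analogue for $k$-hypergraphs, whose edges are distinct $k$-subsets of $[n]$.

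\vskip.2cm\noindent{\bf Optimization over Degree Sequences.}
The input consists of $n,m$ and $f=(f_1,\dots,f_n)$ with $f_i:\{0,\dots,m\}\rightarrow\R$.
Among the graphs $G$ on $[n]$ with exactly $m$ edges, find one attaining
$\opt(f):=\max_G\sum_{i=1}^n f_i(d_i(G))$.

\vskip.2cm
Much is now known about its complexity. It is solvable in polynomial time for concave functions
\cite{AS} and for identical functions \cite{DLMO}, and Onn \cite{Onn2} recently proved that it is
NP-hard for arbitrary functions, using functions which are neither convex nor concave.

This article concerns the remaining case of {\em convex} functions. Here some threshold graph is
optimal, and for identical functions one can be found in $O(n^2m)$ time
\cite[Theorems 6.2 and 6.3]{DLMO}. Whether an optimal threshold graph can be found efficiently for a
general convex objective was left open in \cite[Section 6]{DLMO}. Two neighboring problems are
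settled. If the number of edges is free then convex functions can be handled in strongly polynomial
time, by supermodularity \cite{Onn1}. If the $m$ edges must be taken from a given host graph then
even maximizing the sum of squares is NP-hard \cite{AS}. There the host graph carries the hard
instance, whereas in our problem all pairs are available and the only data are $m$ and $n$
univariate convex functions. We know of no earlier superpolynomial lower bound for this case.

Call a function a {\em hinge} if it is the maximum of at most two affine functions, and a
{\em small hinge} if these have integer coefficients of absolute value at most $n$. The Exponential
Time Hypothesis (ETH) asserts that for some $\epsilon>0$, $3$-SAT on $\nu$ variables cannot be
solved in time $O(2^{\epsilon\nu})$. Logarithms are to base $2$. In Section 2 we show how to encode
arbitrary pairwise interactions by hinges, and in Section 3 we deduce our main result.

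\begin{theorem}\label{main}
Under ETH, optimization over degree sequences of graphs cannot be done in time $n^{o(\log n)}$,
even if all $f_i$ are small hinges and some optimal graph has at most $\log n$ distinct degrees.
A polynomial time algorithm for such instances would also imply ${\rm FPT}={\rm W}[1]$.
\end{theorem}

For graphs with few distinct degrees, the exponent has the right order.

\begin{theorem}\label{few}
For any functions, optimization over the graphs with $m$ edges and at most $s$ distinct degrees
takes $n^{2s+O(1)}$ arithmetic operations. Under ETH, even for small hinges, it cannot be done in
time $F(s)n^{o(s)}$ for any computable $F$, and for $s=\lfloor\log n\rfloor$ its decision version
is in NP but is neither in P nor NP-complete.
\end{theorem}

The algorithms of \cite{DLMO} for identical functions compute a longest path in an acyclic digraph
which depends only on $n,m$, with arc lengths linear in the function values. Such algorithms can be
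ruled out with no complexity assumption. A {\em formulation} for $n,m$ consists of a polyhedron $Q$
and of affine functions $\varphi_f$ on $Q$, depending affinely on the values $f_i(t)$, such that
$\max_Q\varphi_f=\opt(f)$ whenever all $f_i$ are convex. Its {\em size} is the number of
inequalities describing $Q$, equations being free. In Section 4 we prove the following.

\begin{theorem}\label{lp}
For every large $n$ there is an $m$ such that every formulation for $n,m$ has size
$n^{\Omega(\log n)}$.
\end{theorem}

Next, in Section 5, we ask how far the threshold graph theorem of \cite{DLMO} can be sharpened when
the convex functions are identical. For the sum of squares \cite{AK,PPS}, and for several other
classes of functions and ranges of $m$ \cite{Apo,IS,LR}, a quasi-complete graph or a quasi-star is
optimal, and these have at most four distinct degrees. A general threshold graph can have $n-1$.
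The worst case over all convex functions turns out to be doubly logarithmic.

\begin{theorem}\label{loglog}
For any $n\geq2$, any $m\leq\binom n2$, and any identical convex functions, some optimal graph is a
threshold graph with at most $100(1+\log\log 2n)$ distinct degrees. For every $n\geq2$ there are $m$
and identical convex functions for which every optimal graph has more than $\log\log n$ distinct
degrees.
\end{theorem}

Finally, in Section 6, we observe that over $k$-hypergraphs with $k\geq3$ the problem is strongly
NP-hard for hinges. For graphs we do not know whether the convex problem is NP-hard.

\section{Encoding pairwise functions by hinges}

Fix integers $r\geq2$ and $N,C\geq1$. A {\em table} $\psi$ is a family of functions
$\psi_{gh}:[N]^2\rightarrow[-C,C]$, one for each ordered pair of distinct $g,h\in[r]$. Its value at
$x\in[N]^r$ is $\psi(x):=\sum_{g\neq h}\psi_{gh}(x_g,x_h)$. We write $u^+:=\max\{u,0\}$, and
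$\chi(\cdot)$ is $1$ if the enclosed condition holds and $0$ otherwise.

We will use the number of edges to force a choice of one object from each of $r$ groups.
This relies on the following simple fact.

\begin{lemma}\label{digits}
Let $\tau_g:=2^r+2^{g-1}$ for $g\in[r]$. If nonnegative integers $n_1,\dots,n_r$ satisfy
$\sum n_g\tau_g=\sum\tau_g$ then $n_1=\cdots=n_r=1$.
\end{lemma}

\begin{proof}
We have $\sum\tau_g=(r+1)2^r-1$ and $\tau_g>2^r$, so $\sum n_g\leq r$. Also
$\sum n_g2^{g-1}\equiv-1\pmod{2^r}$, so this number has at least $r$ ones in its binary expansion.
A sum of at most $r$ powers of two has that many ones only if it has $r$ summands and they are
distinct.
\end{proof}

Theorems \ref{main}, \ref{few} and \ref{lp} all rest on the next proposition.

\begin{proposition}\label{encode}
There is an absolute integer constant $c\geq8$ with the following property. For all $r,N,C$ and all
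$n\geq(2^rNC)^c$ there is an $m$, and for each table $\psi$ there are hinges
$f^\psi=(f^\psi_1,\dots,f^\psi_n)$, such that:
\begin{enumerate}
\item $\opt(f^\psi)=\max\{\psi(x):x\in[N]^r\}$;
\item some optimal graph has at most $4r+7$ distinct degrees;
\item for each vertex $v$ and integer $t$, the value $f^\psi_v(t)$ is an affine function of $\psi$;
\item for integer $\psi$ the hinges are small, and they and $m$ are computable in time polynomial
in $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove the statement with $4r+3$ in place of $4r+7$ and with $[N]^r$ replaced by
$$X:=\{x\in[N]^r\ :\ x_1+\cdots+x_r=T\}\ ,$$
for a given integer $r\leq T\leq rN$. Indeed, we can apply that version with $r+1$ variables in
$[rN]$ summing to $rN+1$, to the table which equals $\psi_{gh}(\min\{p,N\},\min\{q,N\})$ at $(p,q)$
for $g,h\leq r$ and vanishes on pairs involving the last variable. This table is linear in $\psi$,
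and it has the same maximum since every $x\in[N]^r$ extends to a feasible point.

\vskip.2cm\noindent{\bf Positions and choices.}
The vertex set will be $A\uplus B$. Each vertex has one or two {\em positions}, which are positive
integers, and each of its positions has a {\em cost}. Let $\Lambda:=4C+1$. The {\em slope} of
position $p$ is $\Lambda p$ for a vertex of $B$ and $-\Lambda p$ for a vertex of $A$. We let
$f^\psi_v(t)$ be the maximum, over the positions of $v$, of $t$ times the slope minus the cost.
This is a hinge.

A {\em choice} $w$ assigns to each vertex $v$ one of its positions. We denote the slope of that
position by $w_v$, the total cost by $\cost(w)$, and call $w_u+w_v$ the {\em weight} of the pair
$\{u,v\}$. Let $\best(w)$ be the sum of the $m$ largest weights. Since $\sum w_vd_v(G)$ is the total
weight of the edges of $G$, exchanging the two maximizations gives
\begin{equation}\label{dual}
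\opt(f^\psi)\ =\ \max_w\ \big(\best(w)-\cost(w)\big)\ .
\end{equation}
If $w$ attains this maximum then any $m$ pairs of total weight $\best(w)$ form an optimal graph.
Pairs inside $B$ are positive, pairs inside $A$ are negative, and a mixed pair is positive exactly
when its vertex in $B$ has the larger position.

\vskip.2cm\noindent{\bf The vertices.}
Let $Z_g:=10Ng$ and $U:=rN^2+1$, and let $M$ be a positive integer to be fixed later. The set $B$
consists of the following vertices.
\begin{itemize}
\item One {\em hub}, with position $1$.
\item A {\em selector} $(g,i)$ for each $g\in[r]$ and $i\in[N]$, with the two positions $Z_g+2i-6N$
and $Z_g+2i$. It belongs to {\em group} $g$, and is {\em raised} when it takes the second position.
\end{itemize}
The set $A$ consists of the following vertices.
\begin{itemize}
\item A {\em tester} $(g,a,h,b)$ for all distinct $g,h\in[r]$ and all integers $0\leq a\leq N+1$ and
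$-N\leq b\leq N$, with first position $Z_g+2a$ and second position $Z_h+2b$.
\item $S$ {\em slack} vertices with position $1$, where $S$ is $rN$ times the number of testers.
\item For each $g\in[r]$, $MU\tau_g$ {\em ballast} vertices with position $Z_g-1$, and $M$ more at
each of the positions $Z_g+1,Z_g+3,\dots,Z_g+2N-1$.
\item {\em Idle} vertices with position $Z_{r+1}$, which bring the number of vertices up to $n$.
All pairs containing them are negative.
\end{itemize}

\noindent{\bf The number of edges.}
Raising $(g,i)$ takes it past exactly $M(U\tau_g+i)$ ballast vertices. So the number of positive
pairs containing no tester is $P+M\sigma(w)$, where $P$ does not depend on $w$ and
$$\sigma(w)\ :=\ \sum\{U\tau_g+i\ :\ (g,i)\mbox{ is raised}\}\ .$$
Define
$$\sigma^*:=U\sum_{g=1}^r\tau_g+T\ ,\qquad m:=P+M\sigma^*+S\ ,$$
and call $w$ {\em legal} if $\sigma(w)=\sigma^*$. Both $T$ and the sum of $i$ over all selectors are
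less than $U$. Hence, by Lemma \ref{digits}, $w$ is legal if and only if the raised selectors are
precisely $(1,x_1),\dots,(r,x_r)$ for some $x\in X$. We then say that $w$ {\em encodes} $x$.

Let $L(w)$ be the sum of all positive weights. At most $S$ nonnegative pairs contain a tester.
Selector positions are even and ballast positions are odd and exceed $1$, so the zero pairs
containing no tester are exactly the $S$ pairs of the hub with a slack vertex. If $w$ is legal then
there are between $m-S$ and $m$ positive pairs, and these zero pairs complete them to $m$ pairs.
If $\sigma(w)>\sigma^*$ then at least $m+(M-S)$ pairs are positive, and if $\sigma(w)<\sigma^*$ then
at most $m-(M-S)$ pairs are nonnegative. All weights are integers and we will have $M>S$, so
\begin{equation}\label{gap}
\best(w)=L(w)\ \mbox{ if $w$ is legal}\ ,\qquad \best(w)\leq L(w)-(M-S)\ \mbox{ otherwise}\ .
\end{equation}

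\noindent{\bf The testers.}
Write $L(w)=L_0(w)+\sum_v\pi_w(p_v)$. Here $L_0$ collects the pairs containing no tester, the sum is
over the testers, $p_v$ is the position of $v$, and $\pi_w(p):=\Lambda\sum_{u\in B}(p_u-p)^+$.

Suppose $w$ encodes $x$, and let $-N\leq b\leq N+1$. The vertices of $B$ above position $Z_g+2b$ are
all selectors of the groups $h>g$, and possibly the raised selector of group $g$. Raising any
selector adds the same amount $6N$ to its position, so the sum of the positions in a group is the
same for all legal choices. Therefore
$$\pi_w(Z_g+2b)\ =\ \kappa(g,b)+2\Lambda(x_g-b)^+\ ,$$
where $\kappa(g,b)$ is a multiple of $2\Lambda$ which depends on neither $x$ nor $M$.

Extend each $\psi_{gh}$ by zero outside $[N]^2$ and put
$$\gamma_{gh}(a,b)\ :=\ \psi_{gh}(a,b+1)-\psi_{gh}(a-1,b)-\psi_{gh}(a+1,b+1)+\psi_{gh}(a,b)\ ,$$
so that $|\gamma_{gh}(a,b)|<\Lambda$. We give tester $(g,a,h,b)$ the cost $\kappa(g,a)$ at its first
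position and the cost $\kappa(h,b)+\Lambda-\gamma_{gh}(a,b)$ at its second. Its {\em gain} is
$\pi_w$ at its position minus the cost of that position. With $u:=(x_g-a)^+$, the two possible
gains are
$$2\Lambda u\qquad\mbox{and}\qquad 2\Lambda(x_h-b)^+-\Lambda+\gamma_{gh}(a,b)\ .$$
The second is larger exactly when $j:=x_h-b-u$ is positive, and then it exceeds the first by
$(2j-1)\Lambda+\gamma_{gh}(a,b)$. As $b$ runs from $-N$ to $N$, the positive values of $j$ are
$1,\dots,N+x_h-u$. So for fixed $g,a,h$ the best gains add up to
\begin{equation}\label{row}
2\Lambda(2N+1)u\ +\ \Lambda(N+x_h-u)^2\ +\ \sum_b\gamma_{gh}(a,b)J_{a,b}(x_g,x_h)\ ,
\end{equation}
where $J_{a,b}(y,z):=\chi(z-b>(y-a)^+)=\chi(z>b)\,\chi(z-y>b-a)$.

We now sum \eqref{row} over $g,a,h$. For $p,q\in[N]$ the product form of $J$ gives
$$\big(J_{p,q-1}-J_{p+1,q}-J_{p-1,q-1}+J_{p,q}\big)(y,z)\ =\ \chi(z=q)\,\chi(z-y=q-p)
\ =\ \chi(y=p,\ z=q)\ .$$
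Multiplying by $\psi_{gh}(p,q)$ and summing over $p,q$ shows that
$\sum_{a,b}\gamma_{gh}(a,b)J_{a,b}=\psi_{gh}$ on $[N]^2$. So the last terms of \eqref{row} add up to
$\psi(x)$. In the first two terms, the only summand involving both $x_g$ and $x_h$ is
$-2\Lambda ux_h$, and its sum over $h\neq g$ is $-2\Lambda u(T-x_g)$, which depends on $x_g$ alone.
This is the reason for working over $X$. The best total gain of the testers is therefore
\begin{equation}\label{total}
\psi(x)+\sum_{g=1}^r\rho(x_g)\ ,
\end{equation}
where, writing $u_a:=(i-a)^+$,
$$\rho(i)\ :=\ \Lambda\sum_{a=0}^{N+1}
\Big((r-1)\big(u_a^2+(2N+2)u_a+(N+i)^2\big)-2(T-i)u_a\Big)\ .$$

\noindent{\bf The remaining costs.}
A pair inside $B$ always contributes $w_u+w_v$ to $L_0$, and every other pair contributing to $L_0$
contains a vertex with only one position. Hence there are integers $\ell,\ell_{g,i}$ such that, for
every choice $w$, $L_0(w)$ equals $\ell$ plus the sum of $\ell_{g,i}$ over the raised selectors. We
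give the hub cost $\ell$, and the raised position of $(g,i)$ cost $\ell_{g,i}+\rho(i)$. All costs
not yet specified are zero. Then, for every choice $w$, legal or not,
\begin{equation}\label{net}
L(w)-\cost(w)\ =\ (\mbox{total gain of the testers})-\sum\{\rho(i):(g,i)\mbox{ is raised}\}\ .
\end{equation}
The right-hand side does not involve $M$, and for all $w$ and $\psi$ its absolute value is at most
some integer $D=(rNC)^{O(1)}$. We fix $M:=S+2D+1$.

\vskip.2cm\noindent{\bf The four properties.}
By \eqref{gap} and \eqref{net}, the value $\best(w)-\cost(w)$ is at least $-D$ for legal choices and
at most $-D-1$ for the others. Legality does not depend on the testers, so each of them can take its
better position. By \eqref{total} and \eqref{net}, the best value of a choice encoding $x$ is
$\psi(x)$. Now \eqref{dual} gives property 1.

Take an optimal $w$, and the optimal graph formed by its positive pairs and some pairs of the hub
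with slack vertices. In it $B$ is a clique, $A$ is independent, and the neighborhoods in $A$ of the
vertices of $B$ are nested. No vertex of $A$ has a position between $Z_g-6N+2$ and $Z_g-4N$, so the
unraised selectors of group $g$ all have the same neighborhood in $A$. Thus there are at most $2r+1$
such neighborhoods. So at most $2r+1$ degrees occur in $B$ and at most $2r+2$ in $A$, giving
property 2.

Only the functions of the testers depend on $\psi$. At an integer $t$, the second affine piece of a
tester minus the first is an odd multiple of $\Lambda$, independent of $\psi$, plus
$\gamma_{gh}(a,b)$. So the same piece is the larger for all tables, giving property 3.

Finally, the number of vertices which are not idle, and all slopes and costs, are independent of $n$
and bounded in absolute value by $(2^rNC)^{O(1)}$. For integer $\psi$ they are integers, computed
directly from the definitions. So property 4 holds for a suitable $c$.
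\end{proof}

\section{The complexity of convex functions over graphs}

We use three known facts. Under ETH, $3$-colorability of a graph on $\nu$ vertices cannot be decided
in time $2^{o(\nu)}$ \cite{IPZ}. Deciding if a graph on $N$ vertices has an $r$-clique is
W[1]-hard with parameter $r$ \cite{DF}. Under ETH, the latter cannot be done in time $F(r)N^{o(r)}$
for any computable $F$ \cite{CHKX}. The division into $\sqrt\nu$ groups in the next proof is a
standard device, see \cite{MV}.

\again{main}{Under ETH, optimization over degree sequences of graphs cannot be done in time
$n^{o(\log n)}$, even if all $f_i$ are small hinges and some optimal graph has at most $\log n$
distinct degrees. A polynomial time algorithm for such instances would also imply
${\rm FPT}={\rm W}[1]$.}

\begin{proof}
Since $c\geq8$ and $r\geq2$, every instance given by Proposition \ref{encode} has $4r+7\leq\log n$.

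Let $\Gamma$ be a graph on $\nu\geq2$ vertices and let $r:=\lceil\sqrt\nu\,\rceil$. After adding
isolated vertices, split its vertex set into parts $V_1,\dots,V_r$ of size $r$. Let $N:=3^r$ and
identify $[N]$ with the assignments of three colors to a part. Let $\psi_{gh}(p,q):=1$ if $p$ on
$V_g$ and $q$ on $V_h$ together properly color the subgraph induced by $V_g\cup V_h$, and
$\psi_{gh}(p,q):=0$ otherwise. Then $\max\psi=r(r-1)$ if and only if $\Gamma$ is $3$-colorable.
Apply Proposition \ref{encode} with $C=1$ and $n=6^{cr}$. An $n^{o(\log n)}$ time algorithm would
decide $3$-colorability in time $2^{o(r^2)}=2^{o(\nu)}$, contradicting ETH.

Next let $\Gamma$ be a graph on $[N]$, let $r\geq2$, and let
$\psi_{gh}(p,q):=\chi(\{p,q\}\mbox{ is an edge of }\Gamma)$. Then $\max\psi=r(r-1)$ if and only if
$\Gamma$ has an $r$-clique. Taking $n=(2^rN)^c$, a polynomial time algorithm would decide this in
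time $2^{O(r)}N^{O(1)}$, implying ${\rm FPT}={\rm W}[1]$.
\end{proof}

\again{few}{For any functions, optimization over the graphs with $m$ edges and at most $s$ distinct
degrees takes $n^{2s+O(1)}$ arithmetic operations. Under ETH, even for small hinges, it cannot be
done in time $F(s)n^{o(s)}$ for any computable $F$, and for $s=\lfloor\log n\rfloor$ its decision
version is in NP but is neither in P nor NP-complete.}

\begin{proof}
A nonincreasing sequence in $\{0,\dots,n-1\}^n$ with at most $s$ values is determined by these
values and the indices where they first occur, so there are at most $n^{2s}$ such sequences. Keep
those which have sum $2m$ and satisfy the Erd\H{o}s--Gallai criterion \cite{EG}. For each of them,
the best allocation of its entries to the vertices is an assignment problem. Then realize the best
sequence found by a graph, as in \cite[Proposition 5.1]{DLMO}.

In the clique instances above, taking $s=4r+7$ does not change the optimal value. So time
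$F(s)n^{o(s)}$ would give time $F'(r)N^{o(r)}$ for $r$-clique with $F'$ computable, contradicting
ETH. For $s=\lfloor\log n\rfloor$, deciding if a given value can be reached is clearly in NP.
Under ETH it is not in P, by the coloring instances above. If it were NP-complete then the algorithm
just given would solve $3$-SAT in quasi-polynomial time, again contradicting ETH.
\end{proof}

The factor $2^r$ in Proposition \ref{encode} is what keeps these reductions from proving
NP-hardness, and better numbers $\tau_g$ cannot remove it. Positive integers with the property in
Lemma \ref{digits} have distinct subset sums, so their total is at least $2^r-1$. We leave open
whether the convex problem, with no bound on the number of distinct degrees, can be solved in
quasi-polynomial time.

\section{Linear and dynamic programs}

Here we follow the method of Yannakakis \cite{Yan}, with the matrix used in \cite{FMPTW} for the
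correlation polytope. We need the following result of Kaibel and Weltge \cite{KW}. Call a product
set $R\times R'\subseteq\{0,1\}^\nu\times\{0,1\}^\nu$ {\em valid} if it contains no pair
$(\alpha,x)$ with inner product $\alpha x=1$. Then at least $(3/2)^\nu$ valid sets are needed to
cover all pairs with $\alpha x=0$.

\again{lp}{For every large $n$ there is an $m$ such that every formulation for $n,m$ has size
$n^{\Omega(\log n)}$.}

\begin{proof}
Let $N:=2^r$ and $C:=4r^2$, where $r$ is the largest integer with $(2^rNC)^c\leq n$, so that
$r=\Omega(\log n)$. Take $m$ from Proposition \ref{encode}. Consider a formulation of size $q$, and
write $\varphi_\psi$ for $\varphi_{f^\psi}$. By property 3, $\varphi_\psi$ depends affinely on
$\psi$.

We claim that for each $x\in[N]^r$ there is a point $z^x\in Q$ with $\varphi_\psi(z^x)=\psi(x)$ for
all tables $\psi$. The table $\theta$ with $\theta_{gh}(p,p'):=\chi(p=x_g)$ lies in the interior of
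the box of all tables, and $x$ is its unique maximizer. Let $z^x$ maximize $\varphi_\theta$ over
$Q$. For all $\psi$ near $\theta$ we have $\varphi_\psi(z^x)\leq\opt(f^\psi)=\psi(x)$, with equality
at $\theta$. An affine function with a local maximum at an interior point is constant, so
$\varphi_\psi(z^x)-\psi(x)$ vanishes identically, as claimed.

Let $\nu:=r^2$ and identify $[N]^r$ with $\{0,1\}^\nu$, each coordinate being a block of $r$ bits.
For each $\alpha\in\{0,1\}^\nu$, expanding the square block by block gives a table $\psi^\alpha$
with $\psi^\alpha(x)=-(1-\alpha x)^2$ and with entries of absolute value at most
$2r^2+2r+1\leq C$. By property 1, $\varphi_{\psi^\alpha}\leq0$ on $Q$. Let $s_1,\dots,s_q$ be the
slacks of the inequalities of $Q$ and let $s_0:=1$. By the Farkas lemma there are
$\lambda_i(\alpha)\geq0$ with $-\varphi_{\psi^\alpha}=\sum_i\lambda_i(\alpha)s_i$ on $Q$. Evaluating
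at $z^x$ gives
$$(1-\alpha x)^2\ =\ \sum_{i=0}^q\lambda_i(\alpha)s_i(z^x)\ .$$
So the $q+1$ sets $\{\alpha:\lambda_i(\alpha)>0\}\times\{x:s_i(z^x)>0\}$ are valid and cover all
pairs with $\alpha x=0$. Hence $q+1\geq(3/2)^{r^2}=n^{\Omega(\log n)}$.
\end{proof}

Suppose a dynamic program computes $\opt(f)$, for all convex $f_i$, as the length of a longest
source-sink path in an acyclic digraph depending only on $n,m$, with arc lengths affine in the
function values. The polytope of unit flows is then a formulation with one inequality per arc.
So for the values of $m$ in the theorem the digraph has $n^{\Omega(\log n)}$ arcs.

\section{Identical convex functions over graphs}

In this section all vertices have the same function, which we denote by $f$. Up to isomorphism, a
threshold graph is given by a word $\omega\in\{0,1\}^n$, with vertices $i<j$ adjacent if and only if
$\omega_j=1$, see \cite{MP}. Suppose $\omega$ has $h$ ones. The degree of a zero is the number of
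ones after it, and the degree of a one is $h-1$ plus the number of zeros before it. The number of
edges is $\binom h2$ plus the number of pairs in which a zero precedes a one.

A {\em run} is a maximal block of equal consecutive letters. All vertices of a run have the same
degree. A {\em link} is a pair of distinct runs of the same letter. Its {\em span} is the subword
from the start of the first run to the end of the second, and its {\em gap} is the number of
opposite letters between the two runs, which is positive. The next lemma adapts the pigeonhole
argument of Eisenbrand and Shmonin \cite{ES}.

\begin{lemma}\label{links}
Let $f$ be strictly convex and let $\omega$ give an optimal graph. Suppose $\omega$ has $q$ links of
one letter with disjoint spans, with gaps at most $D$ and with runs of length at least $a$, where
$a,D$ are positive integers. Then $(a+1)^q\leq qaD+1$.
\end{lemma}

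\begin{proof}
Let the gaps be $\delta_1,\dots,\delta_q$. If the inequality fails then two vectors in
$\{0,\dots,a\}^q$ have the same inner product with $\delta$. Their difference $\alpha\neq0$ satisfies
$|\alpha_i|\leq a$ and $\sum\alpha_i\delta_i=0$. Form $\omega^+$ by changing, in each link $i$, the
length of the first run by $\alpha_i$ and that of the second by $-\alpha_i$. Form $\omega^-$ in the
same way from $-\alpha$. In both, the number of edges changes by $\pm\sum\alpha_i\delta_i=0$.

The degree of a letter depends only on its place among the opposite letters. So the total
contribution of the letter of the links changes linearly in $\alpha$, and its average over
$\omega^+,\omega^-$ is unchanged. An opposite letter of degree $d$ keeps its degree if it is outside
all spans, and gets the degrees $d+\alpha_i$ and $d-\alpha_i$ in the two words if it is inside span
$i$. By strict convexity the average value of $\omega^+$ and $\omega^-$ exceeds that of $\omega$,
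a contradiction.
\end{proof}

The examples in the next proof iterate the step of discarding isolated vertices and passing to the
complement, which is applied once in \cite[Theorem 11]{Apo}.

\again{loglog}{For any $n\geq2$, any $m\leq\binom n2$, and any identical convex functions, some
optimal graph is a threshold graph with at most $100(1+\log\log 2n)$ distinct degrees. For every
$n\geq2$ there are $m$ and identical convex functions for which every optimal graph has more than
$\log\log n$ distinct degrees.}

\begin{proof}
For small $\epsilon>0$, every graph which is optimal for $f(t)+\epsilon t^2$ is optimal for $f$. So
we may assume that $f$ is strictly convex. By \cite[Theorem 6.2]{DLMO} some word $\omega$ gives an
optimal graph. Let $a_j:=2^{2^j-1}$, so that $a_0=1$ and $a_{j+1}=2a_j^2$. A run has {\em level} $j$
if its length is at least $a_j$ and less than $a_{j+1}$. Only levels $0\leq j\leq\log\log2n$ occur,
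so it is enough to show, by induction on $j$, that at most $100$ runs have level $j$.

Put $a:=a_j$. By induction the runs of lower levels have total length at most
$100(a_1+\cdots+a_j)\leq200a$. List the runs of level at least $j$ from left to right, and suppose
that more than $100$ have level $j$. At least $99$ of these are neither first nor last in the list.
Taking every third of them, we get $33$ disjoint triples of consecutive members of the list, each
with a middle member of level $j$. Two runs of each triple have the same letter and form a link.
Between them lie only runs of lower levels and possibly the middle member, so the gap is at most
$200a+2a^2\leq202a^2$. These links have disjoint spans, and $17$ of them have the same letter.
Lemma \ref{links} gives $(a+1)^{17}\leq3434a^3+1$, which is false since
$(a+1)^{17}\geq2^{14}a^3$. This proves the first statement.

For the second we define graphs $H_j$ with $p_j$ vertices and $m_j$ edges, having $j$ distinct
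degrees and a vertex adjacent to all others. Let $H_1$ be a single edge. Given $H_j$, let
$p_{j+1}:=m_j+2$, which exceeds $p_j$ since $H_j$ is connected. Add isolated vertices to $H_j$ to
get $p_{j+1}$ vertices, and let $H_{j+1}$ be the complement. It has the required properties, and
$m_{j+1}=\binom{p_{j+1}-1}2+1$.

We claim that for each $n\geq p_j$ there is a convex function on $\Z_+$ for which $H_j$, padded with
isolated vertices, is up to isomorphism the only optimal graph with $n$ vertices and $m_j$ edges.
This is trivial for $j=1$. For the step let $p:=p_{j+1}\leq n$, and let $g$ be the function given
for $H_j$ on $p$ vertices, extended linearly to the negative integers so that it stays convex. For
$W>0$ the function
$$f(t)\ :=\ g(p-1-t)+W\chi(t=0)$$
is convex on $\Z_+$. A graph with $m_{j+1}$ edges has at least $p$ vertices which are not isolated,
so for large $W$ every optimal graph has exactly $p$. The value of such a graph is a constant plus
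the value under $g$ of its complement on these $p$ vertices, and that complement ranges over all
graphs with $p$ vertices and $m_j$ edges. The claim follows.

Since $p_1=2$ and $p_{j+1}\leq\binom{p_j}2+2\leq p_j^2$, we have $p_j\leq2^{2^{j-1}}$. So the claim
applies with $j=1+\lfloor\log\log n\rfloor$, which proves the second statement.
\end{proof}

\section{Convex functions over hypergraphs}

The NP-hardness for hypergraphs in \cite[Corollary 1.4]{DLMO} is for concave functions. We conclude
by noting that the partition of triples by sign used there can also carve out an arbitrary host
graph, which settles the convex case.

\begin{proposition}
For each fixed $k\geq3$, optimization over degree sequences of $k$-hypergraphs with $m$ edges is
strongly NP-hard even if all functions are hinges.
\end{proposition}

\begin{proof}
Let $k=3$. We reduce from deciding if a graph $\Gamma=([N],E)$ has a $q$-clique, where $q\geq2$ and
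$|E|\geq\binom q2$. The vertex set is $[N]\uplus E$. Let $w_u:=10N^3+2Nu^2+u$ for $u\in[N]$, and
$w_e:=-w_u-w_v$ for $e=\{u,v\}\in E$. The weight of a triple is the sum of $w$ over it. It is
positive if the triple lies in $[N]$, and negative if the triple has at least two elements of $E$.
For $u\neq v$ the number $w_u+w_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. So the
triples of weight zero are exactly the $\{u,v,e\}$ with $e=\{u,v\}\in E$.

Let $H$ be the hypergraph of all triples of positive weight, with degree sequence $d$. Put
$m:=|H|+\binom q2$ and $W:=N(m+1)+1$, and define
$$f_e(t):=Ww_et\quad(e\in E)\ ,\qquad f_u(t):=Ww_ut+\max\{-1,d_u-t\}\quad(u\in[N])\ .$$
The $N$ maxima add up to a number between $-N$ and $Nm$. So an optimal hypergraph has maximum total
weight, and consists of $H$ and the zero triples of some $\binom q2$ edges of $\Gamma$. The maxima
then add up to minus the number of vertices covered by these edges. This is at most $-q$, with
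equality if and only if the edges form a clique. All numbers are polynomial in $N$.

For $k>3$ add $k-3$ vertices with the function $W't$, where $W'$ exceeds the sum of the ranges of
the other functions. Every edge of an optimal hypergraph then contains all the new vertices, and we
are back in the case $k=3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} Ahlswede, R., Katona, G.O.H.: Graphs with maximal number of adjacent pairs of edges.
Acta Mathematica Academiae Scientiarum Hungaricae 32:97--120 (1978)

\bibitem{Apo} Apollonio, N.: Functions that are uniquely maximized by sparse quasi-star graphs, and
uniquely minimized by quasi-complete graphs. arXiv:2401.06552 (2024)

\bibitem{AS} Apollonio, N., Seb\H{o}, A.: Minconvex factors of prescribed size in graphs.
SIAM Journal on Discrete Mathematics 23:1297--1310 (2009)

\bibitem{CHKX} Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via
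parameterized complexity. Journal of Computer and System Sciences 72:1346--1367 (2006)

\bibitem{DLMO} Deza, A., Levin, A., Meesum, S.M., Onn, S.: Optimization over degree sequences.
SIAM Journal on Discrete Mathematics 32:2067--2079 (2018). Statement numbers refer to
arXiv:1706.03951.

\bibitem{DF} Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On
completeness for W[1]. Theoretical Computer Science 141:109--131 (1995)

\bibitem{ES} Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones.
Operations Research Letters 34:564--568 (2006)

\bibitem{EG} Erd\H{o}s, P., Gallai, T.: Graphs with prescribed degrees of vertices (in Hungarian).
Matematikai Lapok 11:264--274 (1960)

\bibitem{FMPTW} Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower
bounds for polytopes in combinatorial optimization. Journal of the ACM 62:17 (2015)

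\bibitem{IPZ} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential
complexity? Journal of Computer and System Sciences 63:512--530 (2001)

\bibitem{IS} Ismailescu, D., Stefanica, D.: Minimizer graphs for a class of extremal problems.
Journal of Graph Theory 39:230--240 (2002)

\bibitem{KW} Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation
polytope grows exponentially. Discrete and Computational Geometry 53:397--401 (2015)

\bibitem{LR} Linial, N., Rozenman, E.: An extremal problem on degree sequences of graphs.
Graphs and Combinatorics 18:573--582 (2002)

\bibitem{MP} Mahadev, N.V.R., Peled, U.N.: Threshold Graphs and Related Topics.
North-Holland (1995)

\bibitem{MV} Megiddo, N., Vishkin, U.: On finding a minimum dominating set in a tournament.
Theoretical Computer Science 61:307--316 (1988)

\bibitem{Onn1} Onn, S.: Concave degree sequence optimization. arXiv:2612.26634 (2026)

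\bibitem{Onn2} Onn, S.: Line sum optimization is hard. arXiv:2612.26553 (2026)

\bibitem{PPS} Peled, U.N., Petreschi, R., Sterbini, A.: $(n,e)$-graphs with maximum sum of squares
of degrees. Journal of Graph Theory 31:283--295 (1999)

\bibitem{Yan} Yannakakis, M.: Expressing combinatorial optimization problems by linear programs.
Journal of Computer and System Sciences 43:441--466 (1991)

\end{thebibliography}
\end{document}
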